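# A Jacobian Criterion for the Convergence of Regularized Solutions of Polynomial $P_0$-Complementarity Problems over Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a polynomial map that is a $\mathbf P_0$-function on all of $R^n$. We consider the complementarity problems defined by $f$ over all boxes and with all constant terms, and prove that the following are equivalent: (a) every feasible problem is solvable; (b) the Tikhonov trajectory of every feasible problem converges; (c) the Jacobian matrix of $f$ is row sufficient almost everywhere, and any principal minor that vanishes on one of its coordinate slices vanishes identically. No growth condition is imposed, and the solution sets may be unbounded. Under these conditions, the limit is a Pareto minimal solution, depends continuously on the center of the regularization, and is singled out by a local test.

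**Key Words** $\mathbf P_0$-function, Tikhonov trajectory, row sufficient matrix, principal pivot, global univalence, Pareto minimal

## 1 INTRODUCTION

A *box* is a product $K=K_1\times\cdots\times K_n$ of nonempty closed intervals, which may be unbounded or single points. Given $f:R^n\to R^n$ and $q\in R^n$, the problem VI$(f,K,q)$ asks for $x\in K$ with
$$\langle f(x)+q,\,z-x\rangle\ge 0\qquad(\forall\,z\in K).$$
For $K=R^n_+$ this is the nonlinear complementarity problem. The problem is *feasible* if some $z\in K$ satisfies $f_i(z)+q_i\ge0$ whenever $K_i$ is unbounded above, and $f_i(z)+q_i\le0$ whenever $K_i$ is unbounded below. Every solution is such a point.

Suppose that $f$ is a continuous $\mathbf P_0$-function: for $x\ne z$ there is an index $i$ with $x_i\ne z_i$ and $(x_i-z_i)(f_i(x)-f_i(z))\ge0$. For $\varepsilon>0$ and a center $a\in R^n$, replace $f(x)$ by $f(x)+\varepsilon(x-a)$. The resulting problem has a unique solution $x(\varepsilon,a)$ by a theorem of Ravindran and Gowda [14]; see also [7]. We call $\varepsilon\mapsto x(\varepsilon,a)$ the *trajectory*.

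Sznajder and Gowda [16], working with $K=R^n_+$ and $a=0$, proved that for polynomial $f$ the trajectory either converges or tends to infinity as $\varepsilon\downarrow0$, and that a limit is a weak Pareto minimal solution. They asked what happens when the solution set is unbounded and how the limit can be recognized. This leads to three questions about polynomial $\mathbf P_0$-functions.

(*i*) For which $f$ does feasibility always imply solvability?

(*ii*) For which $f$ does feasibility always imply convergence of the trajectory?

(*iii*) For such $f$, which solution is the limit?

For a solvable monotone complementarity problem, the trajectory with center $0$ converges to the least two-norm solution [15]. For $\mathbf P_*$-functions, Zhao and Li [17] showed that a related trajectory is bounded exactly when a solution exists. Neither result provides a solution from feasibility. Indeed, Megiddo [10] found a feasible, unsolvable problem whose map is polynomial and monotone on $R^2_+$. In the linear case, Cottle, Pang and Venkateswaran [6] proved that feasibility implies solvability for row sufficient matrices, and Aganagić and Cottle [1] characterized the $\mathbf P_0$-matrices for which this implication holds on the orthant. The existence theorems of Gowda [9] and of Pham and Nguyen [13] for polynomial maps use conditions on leading terms or boundedness conditions, and they yield compact solution sets.

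We show that, when the box and the constant term are arbitrary, (*i*) and (*ii*) have the same answer. For $\alpha\subseteq\{1,\dots,n\}$ let
$$m_\alpha(x):=\det f'(x)_{\alpha\alpha},\qquad m_\emptyset:=1.$$
An *$\alpha$-slice* is an affine subspace obtained by fixing the coordinates outside $\alpha$. The necessary and sufficient conditions are:

**(R)** $f'(x)$ is row sufficient for almost every $x$.

**(S)** If $m_\alpha$ vanishes identically on one $\alpha$-slice, then it vanishes identically on $R^n$.

This is Theorem 5.2. For affine $f$, (S) is automatic, so the existence theorem of [6] is a special case. Theorem 6.1 answers (*iii*). The main step is a univalence theorem (Theorem 3.1) in the spirit of Gale and Nikaido [8], in which the Jacobian may be singular and some principal minors may vanish identically.

We borrow three ideas. Homeomorphic principal subfunctions were used by Megiddo and Kojima [11]. Pivots of order one and two come from the theory of sufficient matrices [4], [5]. Counting real points modulo two is classical in the study of injective real polynomial maps, whose surjectivity [2] was applied to complementarity in [13].

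## 2 PRELIMINARIES

Unless stated otherwise, $f$ is a polynomial $\mathbf P_0$-function on $R^n$. A $C^1$ map on $R^n$ is a $\mathbf P_0$-function if and only if all principal minors of its Jacobian are nonnegative everywhere [12]. The point $x=x(\varepsilon,a)\in K$ is characterized by
$$f_i(x)+q_i+\varepsilon(x_i-a_i)\ \begin{cases}\le0&\text{if }x_i>\inf K_i,\\ \ge0&\text{if }x_i<\sup K_i.\end{cases}\tag{2.1}$$
Every accumulation point of the trajectory as $\varepsilon\downarrow 0$ solves VI$(f,K,q)$.

A *reflection* in the index $i$ changes the signs of both $x_i$ and $f_i$, and correspondingly of $K_i$, $q_i$ and $a_i$. All our hypotheses are invariant under reflections. We use basic facts on semi-algebraic sets [3], and the fact that a continuous bijection of $R^n$ is a homeomorphism.

**Definition 2.1** *A matrix $A$ is row sufficient if $z_i(A^Tz)_i\le0$ for all $i$ implies $z_i(A^Tz)_i=0$ for all $i$.*

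Row sufficiency passes to principal submatrices and to principal pivot transforms, including inverses [5], and every $\mathbf P$-matrix is row sufficient. Testing the definition on vectors supported on $\{i,j\}$ gives
$$A_{ii}=A_{ji}=0\ \Longrightarrow\ A_{ij}=0.\tag{2.2}$$

**Lemma 2.1** *A continuous map $g$ on $R^n$ is a $\mathbf P_0$-function if and only if there are no $w\neq w'$ such that, for every $i$, either $(w_i,g_i(w))=(w_i',g_i(w'))$ or $(w_i-w_i')(g_i(w)-g_i(w'))<0$.*

**Proof.** Such a pair violates the $\mathbf P_0$-property. Conversely, among all pairs violating that property, take one that differs in as many coordinates as possible. If $w_i=w_i'$ and $g_i(w)\ne g_i(w')$, a small change of $w_i$ gives a violating pair that differs in one more coordinate. Hence the chosen pair has the stated form. ∎

**Definition 2.2** *Let $\Phi_\alpha(x)$ have $i$-th component $f_i(x)$ for $i\in\alpha$ and $x_i$ for $i\notin\alpha$. We call $\alpha$ a basis if $\Phi_\alpha$ is a homeomorphism of $R^n$ onto $R^n$. The transform of a basis $\alpha$ is $g:=\Phi_{\bar\alpha}\circ\Phi_\alpha^{-1}$, where $\bar\alpha$ is the complement of $\alpha$.*

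The empty set is a basis, with transform $f$. If $w=\Phi_\alpha(x)$, the pair $(w_i,g_i(w))$ equals $(x_i,f_i(x))$ up to order. By Lemma 2.1, every transform is therefore a $\mathbf P_0$-function. In particular, $g_i$ is nondecreasing in $w_i$.

We have $\det\Phi_\alpha'=m_\alpha$, so $m_\alpha\not\equiv0$ for a basis, by Sard's theorem. On the nonempty open set $W:=\Phi_\alpha(\{m_\alpha\ne0\})$ the transform is smooth, $g'(w)$ is a principal pivot transform of $f'(x)$, and the chain rule gives
$$\det g'(w)_{\gamma\gamma}=m_{\alpha\triangle\gamma}(x)/m_\alpha(x).\tag{2.3}$$
Here $\triangle$ denotes symmetric difference.

A transform need not be polynomial, but it retains two properties of polynomials along lines.

**Definition 2.3** *A continuous function $\varphi:R\to R$ is admissible if there are a real algebraic set $\Gamma\subseteq R^N$ and polynomials $\tau,h$ such that $\tau$ maps $\Gamma$ bijectively onto $R$ and $\varphi\circ\tau=h$ on $\Gamma$.*

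Admissible functions are semi-algebraic. The restriction of a component of a transform to a line is admissible: take for $\Gamma$ the preimage of the line under $\Phi_\alpha$. The difference of two admissible functions is admissible: use $\{(z,z')\in\Gamma\times\Gamma':\tau(z)=\tau'(z')\}$.

**Lemma 2.2** *A nonconstant admissible function takes each value finitely many times. If it is also monotone, it is a bijection of $R$.*

**Proof.** We first show that if a polynomial $p$ is one-to-one on a real algebraic set $\Gamma$, then $p(\Gamma)$ is finite or has finite complement in $R$. Such a set $\Gamma$ has dimension at most one. Its complex Zariski closure $Z$ also has dimension at most one, is invariant under conjugation, and has $\Gamma$ as its set of real points. There is an integer $d$ such that $Z\cap p^{-1}(c)$ has exactly $d$ points for all but finitely many $c$. For real $c$, the nonreal points occur in conjugate pairs. Thus, with finitely many exceptions, $\Gamma\cap p^{-1}(c)$ has one point if $d$ is odd and none if $d$ is even.

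Apply this to $\tau$ on $\Gamma\cap\{h=c\}$. The closed set $\varphi^{-1}(c)$ is then finite or all of $R$. If $\varphi$ is nonconstant and monotone, it follows that $\varphi$ is strictly monotone, so $h$ is one-to-one on $\Gamma$. The interval $\varphi(R)=h(\Gamma)$ then has finite complement, and so equals $R$. ∎

A *$j$-line* is a line parallel to the $j$-th coordinate vector $e_j$. We say that $g_i$ *depends on* $w_j$ if it is nonconstant on some $j$-line, and that it is *independent of* $w_j$ otherwise.

**Lemma 2.3** *Let $g$ be a transform, and let $g_i$ depend on $w_j$, where $j=i$ is allowed. Then the points $w$ for which $g_i$ is nonconstant on the $j$-line through $w$ form a dense open set. Moreover, $\partial g_i/\partial w_j$ does not vanish on any nonempty open subset of $W$.*

**Proof.** Openness is clear. Suppose that $g_i$ is constant on all $j$-lines meeting some open cube. For each $t$, the function $g_i(w+te_j)-g_i(w)$ vanishes on that cube and is admissible on every line. Applying Lemma 2.2 in one coordinate after another, we see that it vanishes everywhere. This is a contradiction. If $\partial g_i/\partial w_j$ vanished on an open cube, Lemma 2.2 would make $g_i$ constant on all $j$-lines meeting it. ∎

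## 3 A UNIVALENCE THEOREM

This section turns the conditions (R) and (S) into a global pivoting property. The following example shows what (S) is meant to exclude.

**Example 3.1** Let $f(x)=(x_1-1,\ (x_1-1)^2x_2-1)$. The Jacobian is a $\mathbf P$-matrix when $x_1\ne1$ and is positive semidefinite when $x_1=1$, so it is row sufficient everywhere. The problem VI$(f,R^2_+,0)$ has the feasible point $(2,1)$ but no solution. The minor $m_{\{2\}}=(x_1-1)^2$ vanishes on the slice $x_1=1$.

**Definition 3.1** *We say that $f$ has the pivot property if, for every basis $\alpha$ with transform $g$ and every $i$, one of the following holds:*

1. *$\alpha\triangle\{i\}$ is a basis;*
2. *$g_i$ is independent of $w_i$, and $\alpha\triangle\{i,j\}$ is a basis for every $j$ such that $g_i$ depends on $w_j$.*

*A basis is balanced if, whenever $g_i$ and $g_j$ are both independent of $w_i$, the function $g_i$ is independent of $w_j$.*

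**Lemma 3.1** *Let $g$ be the transform of a balanced basis. Suppose that $g_i$ is independent of $w_i$ and depends on $w_j$. Then $g_i$ maps every $j$-line bijectively onto $R$, and $g_j$ is monotone on every $i$-line.*

**Proof.** Let $J$ be the set of all $j$ such that $g_i$ depends on $w_j$. For $j\in J$, the function $g_j$ depends on $w_i$. Call $w$ *good* if, for every $j\in J$, $g_i$ is nonconstant on the $j$-line through $w$ and $g_j$ is nonconstant on the $i$-line through $w$. By Lemma 2.3, the good points form a dense open set.

*Step 1: good points.* Fix a good $w$ and $j\in J$, and put
$$\varphi(s)=g_i(w+se_j),\qquad\psi(t,s)=g_j(w+te_i+se_j).$$
The function $\varphi$ is semi-algebraic and has finite level sets. Hence $R$ is a finite union of nondegenerate closed intervals on which $\varphi$ is strictly monotone.

Suppose that $\varphi$ increases on such an interval. For $s<s'$ in the interval and $t'<t$, the $\mathbf P_0$-property gives $\psi(t',s')\ge\psi(t,s)$. By continuity, $\psi(\cdot,s)$ is nonincreasing for each $s$ in the interval. In the same way, it is nondecreasing where $\varphi$ decreases. By Lemma 2.2, each $\psi(\cdot,s)$ is thus constant or bijective.

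The admissible function $\psi(1,s)-\psi(0,s)$ is nonzero at $s=0$, so $\psi(\cdot,s)$ is bijective for all but finitely many $s$. If $\psi(\cdot,s_0)$ were constant, then $\psi(\cdot,s)$ would be bounded below for all $s>s_0$, because $\psi$ is nondecreasing in $s$. So no $\psi(\cdot,s)$ is constant, and therefore $\varphi$ has no turning point. We conclude that $\varphi$ and $\psi(\cdot,0)$ are monotone bijections of $R$ with opposite directions.

*Step 2: all points.* By density, for every $j\in J$, $g_i$ is monotone on every $j$-line and $g_j$ is monotone on every $i$-line. It remains to rule out that $g_i$ is constant on one $j$-line and bijective on another. By changing one coordinate at a time, we may assume that these lines differ in a single coordinate $k$. Necessarily $k\in J$.

Write $\varphi(s,r)$ for $g_i$ on the plane containing the two lines, with $s=w_j$ and $r=w_k$. After reflections, $\varphi(\cdot,r_0)\equiv c$ and $\varphi(\cdot,r_1)$ is an increasing bijection, where $r_1>r_0$. Choose $s_2<s_1$ with $\varphi(s_2,r_1)<c<\varphi(s_1,r_1)$, and choose $r_2<r_0$. Then $\varphi(s_1,\cdot)$ is strictly increasing and $\varphi(s_2,\cdot)$ is strictly decreasing, so
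$$\min\{\varphi(s_1,r_1),\varphi(s_2,r_2)\}>\max\{\varphi(s_1,r_2),\varphi(s_2,r_1)\}.$$
This inequality survives a small common translation of the four points in $R^n$. We may therefore assume that the points $w^1$ and $w^2$ corresponding to $(s_1,r_1)$ and $(s_2,r_2)$ are good.

The inequality shows that $g_i$ increases on the $j$-line and the $k$-line through $w^1$, and decreases on those through $w^2$. By Step 1, as $t\to\infty$, both $g_j$ and $g_k$ tend to $-\infty$ at $w^1+te_i$ and to $+\infty$ at $w^2+te_i$. But $w^1-w^2$ is positive in the coordinates $j,k$ and zero elsewhere. This contradicts the $\mathbf P_0$-property. ∎

**Theorem 3.1** *Let $f$ be a polynomial $\mathbf P_0$-function satisfying* (R) *and* (S). *Then every $\alpha$ with $m_\alpha\not\equiv0$ is a basis, and $f$ has the pivot property.*

**Proof.** For any basis, $g'(w)$ is row sufficient on a dense subset of $W$. By (2.2) and Lemma 2.3, every basis is balanced.

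We prove the first assertion by induction on $|\alpha|$, starting from the empty set. Let $\alpha\neq\emptyset$ and $m_\alpha\not\equiv0$. Fix an $\alpha$-slice, and let $F:R^\alpha\to R^\alpha$ be the restriction of $f_\alpha$ to it. For $l\in\alpha$ and $y\in R^\alpha$, put
$$L_l(y):=\{u:\ F_k(u)=y_k\text{ for all }k\in\alpha\setminus\{l\}\}.$$
We claim that $L_l(y)$ is a curve homeomorphic to $R$ on which $F_l$ is either constant or a bijection onto $R$.

If $m_{\alpha\setminus\{l\}}\not\equiv0$, then $\alpha\setminus\{l\}$ is a basis. In its coordinates $L_l(y)$ is an $l$-line and $F_l=g_l$, so Lemma 2.2 proves the claim.

Now suppose that $m_{\alpha\setminus\{l\}}\equiv0$. Choose $x$ such that $m_\alpha(x)\ne0$ and $f'(x)$ is row sufficient, and let $B=(f'(x)_{\alpha\alpha})^{-1}$. Then $B_{ll}=0$, so $B_{lk}\ne0$ for some $k\neq l$, and $B_{kl}\ne0$ by (2.2). For $\gamma=\alpha\setminus\{k,l\}$, Jacobi's identity gives
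$$m_\gamma(x)/m_\alpha(x)=-B_{lk}B_{kl}\ne0.$$
Hence $\gamma$ is a basis. Let $g$ be its transform. By (2.3) and Lemma 2.3, $g_k$ is independent of $w_k$. It depends on $w_l$, since $m_\alpha\not\equiv0$. On $L_l(y)$ all coordinates of $w$ except $w_k,w_l$ are prescribed, and by Lemma 3.1 the remaining equation $g_k=y_k$ determines exactly one value of $w_l$. So $L_l(y)$ is a $k$-line. The function $F_l=g_l$ is monotone on it, again by Lemma 3.1, and the claim follows.

Fix $j\in\alpha$, and call $L_j(y)$ *exceptional* if $F_j$ is constant on it. Suppose that there is an exceptional curve $L_j(y)$, and choose $y_j$ so that $F\equiv y$ on it. For $l\ne j$, the curve $L_l(y)$ contains $L_j(y)$. Thus $F_l$ is not one-to-one on $L_l(y)$, and must be constant there. Consequently $y+se_l$ is not in the range of $F$ for any $s\ne0$. This means that $F_j$ omits the value $y_j$ on $L_j(y+se_l)$, so that curve is exceptional too.

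Repeating this argument, we find that all the curves $L_j(\cdot)$ are exceptional. Then $F$ is nowhere locally one-to-one, and $m_\alpha$ vanishes on the slice, contrary to (S). So there is no exceptional curve, and $F$ is bijective. As the slice was arbitrary, $\Phi_\alpha$ is bijective and $\alpha$ is a basis.

For the pivot property, let $\alpha$ be a basis such that $\alpha\triangle\{i\}$ is not. Then $m_{\alpha\triangle\{i\}}\equiv0$, so $g_i$ is independent of $w_i$. If $g_i$ depends on $w_j$, then $g_j$ depends on $w_i$. By Lemma 2.3, the product $(\partial g_i/\partial w_j)(\partial g_j/\partial w_i)$ is nonzero somewhere in $W$. By (2.3), $m_{\alpha\triangle\{i,j\}}\not\equiv0$, and so $\alpha\triangle\{i,j\}$ is a basis. ∎

Recall that $f$ is a $\mathbf P$-function if $\max_i(x_i-z_i)(f_i(x)-f_i(z))>0$ for $x\neq z$. For polynomial maps, we can now replace the sufficient condition of Gale and Nikaido by an exact one.

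**Corollary 3.1** *A polynomial map is a $\mathbf P$-function on $R^n$ if and only if each $m_\alpha$ is nonnegative and does not vanish identically on any $\alpha$-slice.*

**Proof.** For a $\mathbf P$-function, $f_\alpha$ is one-to-one on each $\alpha$-slice and so has open image. Necessity follows from Sard's theorem. Conversely, the conditions make $f$ a $\mathbf P_0$-function whose Jacobian is a $\mathbf P$-matrix almost everywhere. By Theorem 3.1, every index set is a basis. If $x\ne z$ and all products $(x_i-z_i)(f_i(x)-f_i(z))$ are nonpositive, the transform of the basis $\{i:f_i(x)=f_i(z)\}$ fails to be a $\mathbf P_0$-function, which is impossible. ∎

## 4 NECESSITY OF THE JACOBIAN CONDITIONS

We turn to question (*i*). We first show that a failure of the pivot property produces a feasible problem without a solution.

**Theorem 4.1** *Let $f$ be a polynomial $\mathbf P_0$-function. If* VI$(f,K,q)$ *is solvable whenever it is feasible, for all boxes $K$ and all $q$, then $f$ has the pivot property.*

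**Proof.** Let $\alpha$ be a basis with transform $g$. Given $i\ne j$, fix the other coordinates of $w$. Write $t=w_i$, $s=w_j$, $\varphi(t,s)=g_i(w)$ and $\psi(t,s)=g_j(w)$. We claim that
$$\varphi(\cdot,s_0)\equiv c,\quad \varphi(t_1,s_1)>c,\quad s_1>s_0\quad\Longrightarrow\quad\lim_{t\to\infty}\psi(t,s_0)=-\infty.\tag{4.1}$$
If not, there is $\mu<\psi(t_1,s_1)$ such that $\psi(t,s_0)>\mu$ for arbitrarily large $t$. Consider the problem of finding a point of the plane with
$$g_i=\varphi(t_1,s_1),\qquad w_j\ge s_0,\quad g_j\ge\mu,\quad(w_j-s_0)(g_j-\mu)=0.$$
In the original variables this is a problem VI$(f,K,q)$. Indeed, for each $k\ne j$ it prescribes either $x_k$, in which case $K_k$ is a point, or $f_k(x)$, in which case $K_k=R$. The interval $K_j$ is a half-line.

The point $(t_1,s_1)$ is feasible, so there is a solution $(t_2,s_2)$. Since $\varphi(t_2,s_2)>c$, we have $s_2>s_0$ and hence $\psi(t_2,s_2)=\mu$. Choose $t>t_2$ with $\psi(t,s_0)>\mu$. The points $(t,s_0)$ and $(t_2,s_2)$ violate the $\mathbf P_0$-property. This proves (4.1). Its reflected versions hold as well.

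On each $i$-line, $g_i$ is constant or bijective. Suppose that both cases occur. Then they occur in a single plane as above, say with $\varphi(\cdot,s_0)$ constant. By Lemma 2.2, applied to $\varphi(1,s)-\varphi(0,s)$, the function $\varphi(\cdot,s)$ is bijective for all but finitely many $s$. Using (4.1) with such an $s>s_0$, and its reflection with such an $s<s_0$, we find that $\psi(t,s_0)$ tends to both $-\infty$ and $+\infty$. So only one case occurs.

If $g_i$ is bijective on all $i$-lines, then $\alpha\triangle\{i\}$ is a basis. Otherwise $g_i$ is independent of $w_i$. In that case (4.1) and its reflections show that, in any plane as above on which $g_i$ is nonconstant, $g_j$ is unbounded on every $i$-line. Since $i$ and $j$ were arbitrary, $\alpha$ is balanced.

Now let $g_i$ be independent of $w_i$ and depend on $w_j$. By Lemma 3.1, in every such plane $\varphi$ is a bijective function of $s$ alone, and each $\psi(\cdot,s)$ is monotone. Being unbounded, $\psi(\cdot,s)$ is bijective. Thus $(t,s)\mapsto(\varphi,\psi)$ is bijective in every plane, and $\alpha\triangle\{i,j\}$ is a basis. ∎

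Given disjoint index sets $\alpha$ and $\beta$, the *selection* $V=V(\alpha,\beta)$ is the list of functions $f_i$ $(i\in\alpha)$ and $x_j$ $(j\in\beta)$. For a basis $\gamma$, let $S(V,\gamma)$ be the sublist consisting of $f_i$ $(i\in\alpha\cap\gamma)$ and $x_j$ $(j\in\beta\setminus\gamma)$. These are the members of $V$ that are coordinates of $w=\Phi_\gamma(x)$. We say that $\gamma$ is *adapted* to $V$ if every member of $V$ is a function of the coordinates in $S(V,\gamma)$ alone.

**Lemma 4.1** *Suppose that $f$ has the pivot property. For every selection $V$ and every basis $\gamma_0$, there is a basis $\gamma$ adapted to $V$ with $S(V,\gamma)\supseteq S(V,\gamma_0)$.*

**Proof.** Among the bases satisfying the inclusion, choose $\gamma$ with $S(V,\gamma)$ as large as possible. A member of $V$ outside $S(V,\gamma)$ is a component $g_i$ of the transform, and then $w_i$ is not a member of $V$. By maximality, $\gamma\triangle\{i\}$ is not a basis, so $g_i$ is independent of $w_i$. If $g_i$ depended on a coordinate $w_j$ outside $V$, the basis $\gamma\triangle\{i,j\}$ would contradict maximality. ∎

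**Theorem 4.2** *A polynomial $\mathbf P_0$-function with the pivot property satisfies* (R) *and* (S).

**Proof.** Let $m_\alpha\not\equiv0$, and let $\gamma$ be adapted to $V(\alpha,\bar\alpha)$. If $\gamma\ne\alpha$, then $\Phi_\alpha\circ\Phi_\gamma^{-1}$ is independent of some coordinate, and $\Phi_\alpha$ is nowhere locally one-to-one. This is impossible, so $\alpha$ is a basis. Thus $f_\alpha$ maps each $\alpha$-slice onto $R^\alpha$, and Sard's theorem gives (S).

For almost every $x$, we have $m_\gamma(x)\ne0$ for all bases $\gamma$. Fix such an $x$, put $A=f'(x)$, and suppose that $z_i(A^Tz)_i\le0$ for all $i$. Let $\nu$ be the set of indices where this inequality is strict. Put $\beta=\{i:z_i=0\}$, and let $\alpha$ consist of the remaining indices, so that $(A^Tz)_\alpha=0$.

Take a basis $\gamma$ adapted to $V(\alpha,\beta)$, with transform $g$, and put $G=g'(\Phi_\gamma(x))$. For $\xi$ supported on $\nu$, the vector $h=\Phi_\gamma'(x)^{-1}\xi$ satisfies $(Ah)_\alpha=0$ and $h_\beta=0$. Also, $(h_i,(Ah)_i)$ equals $(\xi_i,(G\xi)_i)$ up to order. Therefore
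$$0=\sum_{i=1}^n\big[z_i(Ah)_i-(A^Tz)_ih_i\big]=\sum_{i\in\nu}c_i\big[(G\xi)_i+d_i\xi_i\big],$$
where $c_i\ne0$ and $d_i>0$ do not depend on $\xi$. If $\nu\ne\emptyset$, the matrix $G_{\nu\nu}+\operatorname{diag}(d)$ is thus singular. But $G$ has nonnegative principal minors by (2.3), so this matrix has positive determinant. Hence $\nu=\emptyset$, which proves (R). ∎

## 5 CONVERGENCE OF THE TRAJECTORY

We now take up question (*ii*). To rule out divergence, we compare the trajectory with a feasible point. The coordinates that stay bounded obstruct this comparison, and the next lemma lets us adjust them.

**Lemma 5.1** *Suppose that $f$ has the pivot property, and let $\alpha,\beta,\nu$ partition $\{1,\dots,n\}$. There is a continuous map $T:R^n\times R^\nu\to R^n$ such that $x=T(z,u)$ satisfies*
$$f_\alpha(x)=f_\alpha(z),\qquad x_\beta=z_\beta,\qquad x_\nu+f_\nu(x)=u,$$
*and such that $T(z,z_\nu+f_\nu(z))=z$.*

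**Proof.** Let $\gamma$ be adapted to $V(\alpha,\beta)$, with transform $g$. For $w=\Phi_\gamma(x)$ put
$$\Psi(x):=(w_{\alpha\cup\beta},\ w_\nu+g_\nu(w))=(w_{\alpha\cup\beta},\ x_\nu+f_\nu(x)).$$
For fixed $w_{\alpha\cup\beta}$, the map $w_\nu\mapsto g_\nu(w)$ is a continuous $\mathbf P_0$-function. Its sum with the identity is bijective, by [14] applied to the box $R^\nu$. So $\Psi$ is a homeomorphism. Since $f_\alpha$ and $x_\beta$ are functions of $w_{\alpha\cup\beta}$, we can take $T(z,u)=\Psi^{-1}(\Phi_\gamma(z)_{\alpha\cup\beta},u)$. ∎

**Lemma 5.2** *Suppose that $f$ has the pivot property. Let $V$ be a selection and let $\sigma_v=\pm1$ for $v\in V$. The set of vectors $b$ for which the system $\sigma_vv(z)\ge b_v$ $(v\in V)$ has a solution $z\in R^n$ is closed.*

**Proof.** If the system is solvable, choose a solution whose set $E$ of active constraints is maximal. Apply Lemma 4.1 first to $E$ and then to $V$. We obtain a basis $\gamma$ adapted to $V$ such that the members of $E$ are functions of the coordinates in $E\cap S(V,\gamma)$.

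Suppose that some $v\in S(V,\gamma)$ is inactive. Decrease $\sigma_vv$, keeping the other coordinates of $\Phi_\gamma$ fixed, until a new constraint becomes active. The constraints in $E$ stay active, contrary to maximality. So $S(V,\gamma)\subseteq E$.

It follows that the system is also solved by the point whose $\Phi_\gamma$-coordinates are $\sigma_vb_v$ for $v\in S(V,\gamma)$ and zero otherwise. For each $\gamma$, this point depends continuously on $b$. The set in question is therefore a finite union of closed sets. ∎

**Theorem 5.1** *Let $f$ be a polynomial $\mathbf P_0$-function with the pivot property. Let $q$ be a limit of vectors $q'$ for which* VI$(f,K,q')$ *is feasible. If $\varepsilon_k\downarrow0$ and $\{a^k\}$ is bounded, then the regularized solutions $x^k=x(\varepsilon_k,a^k)$ of* VI$(f,K,q)$ *are bounded.*

**Proof.** Suppose not. Pass to a subsequence along which every $x^k_i$ and every $f_i(x^k)$ has a limit in $[-\infty,\infty]$, and for which
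$$\alpha:=\{i:|x_i^k|\to\infty\}\ne\emptyset.$$
Put $\beta:=\{j\notin\alpha:|f_j(x^k)|\to\infty\}$, and let $\nu$ consist of the remaining indices. After reflections, $x^k_i\to+\infty$ for $i\in\alpha$ and $f_j(x^k)\to-\infty$ for $j\in\beta$. By (2.1), for large $k$,
$$f_i(x^k)<-q_i\quad(i\in\alpha),\qquad x^k_j=u_j:=\sup K_j<\infty\quad(j\in\beta).$$

The intervals $K_i$ with $i\in\alpha$ are unbounded above. Hence a feasible point $z'$ for $q'$ satisfies $f_\alpha(z')\ge-q'_\alpha$ and $z'_\beta\le u_\beta$. By Lemma 5.2, there is $z\in R^n$ with
$$f_\alpha(z)\ge-q_\alpha,\qquad z_\beta\le u_\beta.$$
The sequence $z^k:=T(z,x^k_\nu+f_\nu(x^k))$ converges. For large $k$ we therefore have
$$\begin{aligned}
&x^k_i>z_i^k\ \text{ and }\ f_i(x^k)<f_i(z^k)&&(i\in\alpha),\\
&x^k_i\ge z_i^k\ \text{ and }\ f_i(x^k)<f_i(z^k)&&(i\in\beta),\\
&f_i(x^k)-f_i(z^k)=-(x^k_i-z^k_i)&&(i\in\nu).
\end{aligned}$$
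Thus $x^k\ne z^k$, and $(x_i^k-z_i^k)(f_i(x^k)-f_i(z^k))<0$ whenever $x_i^k\ne z_i^k$. This contradicts the $\mathbf P_0$-property. ∎

We can now state the main result.

**Theorem 5.2** *For a polynomial $\mathbf P_0$-function $f$ on $R^n$, the following are equivalent.*

(a) *For every box $K$ and every $q$, if* VI$(f,K,q)$ *is feasible, then it is solvable.*

(b) *For every box $K$ and all $q$ and $a$, if* VI$(f,K,q)$ *is feasible, then $x(\varepsilon,a)$ converges as $\varepsilon\downarrow0$.*

(c) *$f$ satisfies* (R) *and* (S).

*When these conditions hold, the set of feasible $q$ is closed for each $K$. For every other $q$, the trajectory tends to infinity in norm.*

**Proof.** A limit of the trajectory is a solution, so (b) implies (a). Theorems 4.1 and 4.2 show that (a) implies (c).

Assume (c), and let $q$ lie in the closure of the set of feasible vectors. By Theorems 3.1 and 5.1, the trajectory stays bounded as $\varepsilon\downarrow0$. As in [16], its graph is semi-algebraic, so it converges. This proves (b). The limit is a solution, so $q$ itself is feasible, which proves closedness. For infeasible $q$, the trajectory can have no accumulation point. ∎

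**Remarks** (1) Polynomial $\mathbf P$-functions satisfy (c) by Corollary 3.1. So do polynomial maps that are monotone on $R^n$. Indeed, the proof of Theorem 4.1 uses its hypothesis only through (4.1), and (4.1) follows from monotonicity by comparing $(t,s_0)$ with $(t_1,s_1)$.

(2) The class is considerably larger. Let $h$ satisfy (c), and let $p(u,v)$ be a polynomial map that is a $\mathbf P$-function of $v$ for each $u$, with arbitrary dependence on $u$. Then $(h(u),p(u,v))$ satisfies (c). Its principal minors factor, which gives (S). Its Jacobian is block lower triangular, with last block a $\mathbf P$-matrix almost everywhere, which gives (R). An example is $(0,(x_2-\pi(x_1))^3)$ for any polynomial $\pi$; its zero set is the graph of $\pi$.

The implication (a) $\Rightarrow$ (b) fails if the box is fixed. It also fails if $f$ is only semi-algebraic.

**Example 5.1** Let $K=R^4_+$ and
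$$f(x)=\big(x_1-1,\ \ x_1+x_3-1,\ \ 2-x_2+x_3,\ \ ((x_2-1)^2+x_3^2)x_4-1\big).$$
The Jacobian is block triangular with $\mathbf P_0$-blocks, so $f$ is a $\mathbf P_0$-function. For any $q$, the first condition determines $x_1$. The linear problem in $(x_2,x_3)$ then has a solution with $x_2=0$ or $x_3>0$, after which one can solve for $x_4$. So the problem is solvable for every $q$. Yet for $q=a=0$,
$$x(\varepsilon,0)=\Big(\frac1{1+\varepsilon},\ \frac1{1+\varepsilon},\ 0,\ \frac1{\varepsilon+\varepsilon^2/(1+\varepsilon)^2}\Big),$$
which is unbounded.

**Example 5.2** With $t^+=\max\{t,0\}$, let
$$f(x)=\big(x_1^3,\ \ \min\{x_2,0\}-|x_1|(1-|x_1|x_2^+)^+\big).$$
For every $x_1$, the function $f_2(x_1,\cdot)$ is nondecreasing with range $(-\infty,0]$. Hence $f$ is a $\mathbf P_0$-function and (a) holds. Take $K=R^2$, $q=0$ and $a=(1,0)$. This problem is solvable, but along the trajectory $x_1\sim\varepsilon^{1/3}$ and $x_2=x_1/(\varepsilon+x_1^2)\to\infty$.

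## 6 IDENTIFICATION OF THE LIMIT

Finally, we consider question (*iii*). Example 4.1 of [16] shows that for a general $\mathbf P_0$-function the limit need not be Pareto minimal. Under (R) and (S) it is. We write $N_K(z)$ for the normal cone of $K$ at $z$.

**Lemma 6.1** *Suppose that $f$ has the pivot property, $x^k\to x$ and $z^k\to z$. For each $i$ with $(x_i,f_i(x))\ne(z_i,f_i(z))$, assume that for all large $k$ either $x_i^k=z_i^k$ or $(x^k_i-z^k_i)(f_i(x^k)-f_i(z^k))<0$. Then $x=z$.*

**Proof.** Let $\alpha=\{i:x_i\ne z_i\}$ and $\beta=\{i\notin\alpha:f_i(x)\ne f_i(z)\}$, and let $\nu$ consist of the remaining indices. The points $\tilde z^k:=T(z^k,x^k_\nu+f_\nu(x^k))$ converge to $z$. For large $k$ and $i\in\alpha\cup\beta$, replacing $z^k$ by $\tilde z^k$ changes the sign of neither factor in the product. For $i\in\nu$, the new product is $-(x_i^k-\tilde z_i^k)^2$. If $\alpha\ne\emptyset$, the pair $x^k,\tilde z^k$ violates the $\mathbf P_0$-property. ∎

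**Theorem 6.1** *Let $f$ be a polynomial $\mathbf P_0$-function satisfying* (R) *and* (S), *and let* VI$(f,K,q)$ *be feasible. Put $r(a):=\lim_{\varepsilon\downarrow0}x(\varepsilon,a)$.*

1. *The convergence is locally uniform in $a$, and $r$ is a continuous retraction of $R^n$ onto the solution set. In particular, that set is contractible.*
2. *If $z$ is a solution with $|z_i-a_i|\le|r_i(a)-a_i|$ for all $i$, then $z=r(a)$. In particular, for $K=R^n_+$, the point $r(0)$ is a Pareto minimal solution.*
3. *The point $r(a)$ is the only $x$ for which there are $z^k\in K$, $v^k\in f(z^k)+q+N_K(z^k)$ and $\varepsilon_k\downarrow0$ with*
$$z^k\to x,\qquad v^k/\varepsilon_k\to a-x.$$

**Proof.** Let $\varepsilon_k\downarrow0$, $x^k=x(\varepsilon_k,a)$ and $x=r(a)$. For a bounded sequence $\{a^k\}$, put $z^k=x(\varepsilon_k,a^k)$ and $\delta^k=x^k-z^k$. By (2.1),
$$\delta_i^k\big[f_i(x^k)-f_i(z^k)+\varepsilon_k(\delta^k_i-a_i+a_i^k)\big]\le0\qquad(\forall\,i).$$
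Suppose that $z^k\to z$. If $f_i(x)\ne f_i(z)$, this inequality gives the hypothesis of Lemma 6.1 at the index $i$. If $x_i\ne z_i$, it does so provided that
$$\delta_i^k(\delta_i^k-a_i+a_i^k)>0\quad\text{for large }k.\tag{6.1}$$

For part 1, let $a^k\to a$. The sequence $\{z^k\}$ is bounded by Theorem 5.1. Along any subsequence converging to some $z$, (6.1) holds whenever $x_i\ne z_i$, so $z=x$. Therefore
$$x(\varepsilon_k,a^k)\to r(a)\quad\text{whenever }\varepsilon_k\downarrow0\text{ and }a^k\to a.\tag{6.2}$$
Choosing $\varepsilon_k$ so small that $\|x(\varepsilon_k,a^k)-r(a^k)\|<1/k$, we see that $r$ is continuous. Then (6.2) gives locally uniform convergence. If $a$ is a solution, then $x(\varepsilon,a)=a$, so $r$ is a retraction.

For part 2, take $a^k=z$, so that $z^k=z$. The expression in (6.1) tends to $(x_i-z_i)(x_i-a_i)$. This is at least $(x_i-z_i)^2/2$, because $|z_i-a_i|\le|x_i-a_i|$. Lemma 6.1 gives $z=x$.

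For part 3, the trajectory supplies the required sequences at $r(a)$. Conversely, given such sequences at a point $x$, we have $z^k=x(\varepsilon_k,a^k)$ with $a^k:=z^k+v^k/\varepsilon_k\to a$. By (6.2), $x=r(a)$. ∎

The test in part 3 involves $f$ only near $x$. For monotone $f$, it implies $\langle a-x,z-x\rangle\le0$ for every solution $z$, which is the nearest-point characterization. It also yields a linear test.

**Corollary 6.1** *Let $f$ be a polynomial $\mathbf P_0$-function satisfying* (R) *and* (S), *and let $x$ solve* VI$(f,R^n_+,0)$. *Suppose that there is $d\in R^n$ such that, with $y=f'(x)d+x$,*
$$y_i=0\ \text{ if }x_i>0,\qquad d_i=0\ \text{ if }f_i(x)>0,\qquad\min\{d_i,y_i\}=0\ \text{ if }x_i=f_i(x)=0.$$
*Then $x(\varepsilon,0)\to x$ as $\varepsilon\downarrow0$.*

**Proof.** For small $\varepsilon$, the point $z=x+\varepsilon d$ lies in $R^n_+$. Put $v_i=0$ if $f_i(x)>0$, and $v_i=f_i(z)-\varepsilon y_i$ otherwise. Then $v\in f(z)+N_{R^n_+}(z)$ and $v=-\varepsilon x+O(\varepsilon^2)$. Apply part 3 of Theorem 6.1. ∎
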